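# Reinforcement Learning and Hill Climbing for Combinatorial Optimization: a log log t Scaling Limit and the Exact Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study REINFORCE with independent Bernoulli-logistic units and a constant learning rate, applied to an arbitrary function of fixed-length binary strings. The reinforcement may be noisy and may include a baseline. We assume that it is bounded and that, whatever the sampled string, it exceeds a fixed positive number with probability bounded below. We show that the algorithm almost surely settles on a plateau with no improving exit. On the time scale $\log\log t$, its samples then converge in law to a hill climber that crosses each edge of this plateau at rate $1/2$. The probability of sampling outside such plateaus at time $t$ is $(\log t)^{-\lambda+o(1)}$, where $\lambda$ is the smallest Dirichlet eigenvalue of a graph Laplacian on the remaining local maxima. If there are none, this probability decays faster than every power of $\log t$. Neither the walk nor the exponent depends on the learning rate, the noise or the baseline.

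## 1 Introduction

Berny [2] derived reinforcement and selection algorithms for binary strings from gradient systems, and analyzed the stability of vertices, ties included. He concluded that these algorithms should do as well as hill climbing, and asked for a criterion for global convergence in terms of the fitness landscape. Later work on deterministic systems of this kind includes the instability of mixed equilibria in generic games [6, 8] and the convergence of exact softmax gradient play when stationary points are isolated [13].

For the sampled algorithm with a constant learning rate, the closest results concern a single agent. Mei et al. [9] prove almost sure convergence for bandits without ties, at any learning rate. Robertson et al. [11] allow ties and treat finite-horizon decision processes. Baudry et al. [1] show that the bandit regret is logarithmic or polynomial, depending on the learning rate. With several units, a tie can hide an improvement: one bit may have to make a neutral move before another can make a useful one. Plateaus are known to govern the behavior of hill climbers [5, 10], but we know of no quantitative description of REINFORCE on them.

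In this paper, we give such a description for every function, under the assumptions (R1)–(R3) below. We obtain a scaling limit, the exact logarithmic exponent of the error, and a necessary and sufficient condition for almost sure global convergence. For instance, on $f(x)=1+x_1x_2$ without baseline, the expected error is $(\log t)^{-1+o(1)}$ at every learning rate, whereas the mean differential equation predicts $O(1/t)$. The algorithm is that of Williams [12], whose eligibility is a derivative with respect to the logistic parameter. The rule displayed in [2] differentiates with respect to the probability and is not covered.

The mechanism is as follows. The parameter $\theta_i$ of a neutral bit is nearly a martingale, and it needs about $e^{|\theta_i|}$ steps to move appreciably. At time $t$ it is therefore close to $\pm\log t$. A martingale that starts at $L$ and ends near $\pm(1+\varepsilon)L$ changes sign with probability about $\varepsilon/2$, which explains the clock $\log\log t$. One excursion dominates the elapsed time, as in Darling's theorem on slowly varying tails [3]. The main difficulty is to show, without a small learning rate, that two bits are rarely undecided together. For this we use Liapunov functions in the manner of Lamperti [7].

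Section 2 states the results. Section 3 studies one coordinate. Section 4 gives a stability analysis of the level sets of $f$. Section 5 computes the motion on plateaus, and Section 6 proves the theorems.

## 2 Statistical Framework

### 2.1 Introduction and Notations

Let $n\ge2$, $S=\{0,1\}^n$, $f:S\to\mathbf R$ and $f^*=\max f$. The map $\sigma_i$ reverses bit $i$, and the strings $\sigma_i y$ are the neighbors of $y$. For $v\in(0,1)^n$, put $\phi(1,v_i)=v_i$, $\phi(0,v_i)=1-v_i$ and

$$\mu_v(x)=\prod_i\phi(x_i,v_i),\qquad J(v)=\sum_x\mu_v(x)f(x).$$

The algorithm keeps $\theta(t)\in\mathbf R^n$, with $v_i=1/(1+e^{-\theta_i})$. Given the past $\mathcal F_t$, it draws $x(t)$ from $\mu_{v(t)}$, receives a reinforcement $R(t)$, and sets

$$\theta_i(t+1)=\theta_i(t)+\alpha R(t)\big(x_i(t)-v_i(t)\big).\tag{1}$$

The learning rate $\alpha>0$ and the initial vector $\theta(0)$ are arbitrary and fixed. We assume that there are constants $M,a>0$ such that:

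- **(R1)** $|R(t)|\le M$;
- **(R2)** $E(R(t)\mid\mathcal F_t,x(t))=f(x(t))-b(t)$, where the baseline $b(t)$ is $\mathcal F_t$-measurable;
- **(R3)** $P(R(t)\ge a\mid\mathcal F_t,x(t))\ge a$.

These hold for $R=f(x)$ when $f$ is positive, as it is in [2]. They also hold for rewards in $\{0,1\}$ with means $f(x)\in(0,1)$, with no baseline or with the baseline $J(v(t))$.

### 2.2 Plateaus and Results

An edge of the hypercube is *neutral* if $f$ takes the same value at both ends. A *plateau* is a connected component of the graph of neutral edges, possibly a single string. A *local maximum* is a string with no strictly better neighbor. A plateau is *closed* if all its strings are local maxima. Closed plateaus are the analogue of sink equilibria [4] for non-decreasing moves.

Let $K$ be the union of the closed plateaus, and let $Q$ be the set of local maxima outside $K$. Write $d(y)$ for the number of neutral edges at $y$. Define a symmetric matrix $A$, indexed by $Q$, by

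$$A(y,y)=\tfrac12 d(y),\qquad A(y,y')=-\tfrac12\ \text{ if $y,y'$ are neighbors},$$

the other entries being zero. Let $\lambda$ be its smallest eigenvalue, with $\lambda=\infty$ if $Q$ is empty.

If $h$ is extended by zero outside $Q$, then $h^{\mathsf T}Ah$ is half the sum of $(h(y)-h(y'))^2$ over the neutral edges. Every plateau that meets $Q$ contains a string outside $Q$, so $\lambda>0$.

**Theorem 1.** *Assume (R1)–(R3). Almost surely, there is a closed plateau $\Pi$ such that $\mu_{v(t)}(\Pi)\to1$. Each closed plateau occurs with positive probability. Conditionally on $\Pi$, the finite-dimensional distributions of*

$$\big(x(\lfloor\exp e^{s+u}\rfloor)\big)_{u\in\mathbf R}$$

*converge, as $s\to\infty$, to those of the stationary continuous-time random walk on $\Pi$ that crosses each edge at rate $1/2$.*

This walk is the hill climber that tries each bit reversal at rate $1/2$ and accepts it unless $f$ decreases.

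**Theorem 2.** *Assume (R1)–(R3). Then, with the convention $\log0=-\infty$,*

$$\lim_{t\to\infty}\frac{\log P(x(t)\notin K)}{\log\log t}=-\lambda .$$

**Corollary 3.** *Assume (R1)–(R3). We have $J(v(t))\to f^*$ almost surely if and only if every string is joined to a global maximum by a path along which $f$ never decreases. In that case, if $Q$ is not empty,*

$$f^*-Ef(x(t))=(\log t)^{-\lambda+o(1)}.$$

*Proof.* From every string, a non-decreasing path leads to a closed plateau, and no such path leaves one. The condition therefore says that $K$ is the set of global maxima. Apply Theorems 1 and 2. ∎

### 2.3 Examples

Take $f(x)=1+x_1\cdots x_n$ and $R=f(x)$. The algorithm converges to the optimum almost surely. The set $Q$ consists of the strings with at least two zeros. Testing $A$ on the constant vector gives

$$\lambda\le\frac{n(n-1)}{2(2^n-n-1)},$$

with equality, and $\lambda=1$, for $n=2$.

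Assumption (R3) cannot simply be dropped. For $R=x_1x_2$, the parameters never decrease and the error is $O(1/t)$. Adding 1 to this reinforcement leaves the mean update unchanged, and turns the error into $(\log t)^{-1+o(1)}$.

## 3 Motion of One Coordinate

### 3.1 Introduction and Notations

Unless stated otherwise, $c,C$ denote positive constants that depend only on $n,f,\alpha,M,a$ and may change from line to line. We write $E_t$ for the expectation given $\mathcal F_t$, and $\Delta$ for the increment from $t$ to $t+1$. The assumptions are preserved when time is shifted by a finite stopping time. An estimate stated from time 0 therefore holds conditionally at any such time.

The *mode* is the string $y$ such that $y_i=1$ exactly when $\theta_i\ge0$. The *depth* of coordinate $i$ is $|\theta_i|$. Put

$$m_i=v_i(1-v_i),\qquad z_i=1/m_i=2+2\cosh\theta_i .$$

Then $e^{|\theta_i|}\le z_i\le4e^{|\theta_i|}$, and bit $i$ of the sample differs from the mode with probability between $m_i$ and $2m_i$.

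Let $B=\alpha M$. We have $|\Delta\theta_i|\le B|x_i-v_i|$, and the bits are independent. Together with (R2) and (R3), this gives, for $i\ne j$,

$$\begin{aligned}
E_t\Delta\theta_i&=\alpha m_i\,\partial J/\partial v_i, & E_t|\Delta\theta_i|&\le Cm_i,\\
cm_i\le E_t(\Delta\theta_i)^2&\le Cm_i, & E_t|\Delta\theta_i\,\Delta\theta_j|&\le Cm_im_j .
\end{aligned}\tag{2}$$

Along one step, $z_i$ and $e^{\pm\theta_i}$ change by a factor at most $e^B$. We use this in every Taylor expansion. In particular $E_t|\Delta z_i|\le C$, so

$$P\Big(\max_{s\le t}z_i(s)\ge W\Big)\le\frac{z_i(0)+Ct}{W}.\tag{3}$$

### 3.2 Motion along an Edge

**Lemma 4.** *There is $\varepsilon_0\in(0,1/3)$ such that the following holds for all large $Z$. Suppose that $z_i(0)\le\varepsilon_0Z$ and $z_j(0)\ge Z$ for all $j\ne i$. Let $y$ agree with the mode outside coordinate $i$, and suppose that*

- *either $f(y)>f(\sigma_iy)$,*
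- *or $f(y)=f(\sigma_iy)$ and $\phi(y_i,v_i(0))\ge Z^{-1/4}$.*

*Then, with probability at least $1/4$, the process reaches within $Z$ steps a state with mode $y$ and all $z_j\ge\varepsilon_0Z$, while no coordinate other than $i$ has moved by as much as 1.*

Such a $y$ always exists: take the better end of the edge, or the mode in case of a tie.

*Proof.* Put $q=(2y_i-1)\theta_i$, $\Gamma=f(y)-f(\sigma_iy)$ and $D=\log(\varepsilon_1Z)$, where $\varepsilon_0<\varepsilon_1$ are to be chosen. Let $\rho$ be the first time at which $|q|\ge D$ or another coordinate has moved by at least 1. Let $p=P(q(\rho)\le-D)$. Before $\rho$,

$$E_t\Delta q=\alpha m_i\big(\Gamma+O(1/Z)\big).$$

Suppose $\Gamma=0$. Since $z_i''\ge z_i/2$, (2) gives $E_t\Delta z_i\ge c$. Hence $E\rho\le Ce^D$, and so $|Eq(\rho)-q(0)|\le C$. Now $q(0)\ge-\frac14\log Z$ and $Eq(\rho)\le(D+B)(1-p)-Dp$. Thus $p\le2/3$ for large $Z$.

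Suppose $\Gamma>0$. For a small fixed $\kappa>0$, (2) shows that $e^{-\kappa q}$ is a supermartingale up to $\rho$ and that

$$E_t\Delta\sinh(\kappa q)\ge c\,m_i\cosh(\kappa q)\ge ce^{(\kappa-1)D}.$$

Again $E\rho\le Ce^D$. Moreover $p\le(\varepsilon_0/\varepsilon_1)^\kappa$, which is at most $2/3$ if $\varepsilon_0/\varepsilon_1$ is small.

In both cases, the expected total variation of the other coordinates up to $\rho$ is at most $CE\rho/Z\le C\varepsilon_1$, and $P(\rho>Z)\le C\varepsilon_1$. Choose $\varepsilon_1$ small, and then $\varepsilon_0$. ∎

## 4 Stability Analysis of Level Sets

### 4.1 Introduction and Notations

Fix a value $\ell$ of $f$. The *terms* of level $\ell$ are the functions

$$T_{ij}=z_i+z_j\quad(i<j),\qquad T_x=\sum_i\frac1{\phi(x_i,v_i)}\quad(f(x)<\ell).$$

A small pair term signals two undecided bits. A small string term signals that a string below level $\ell$ is close. Let $Z_\ell$ be the smallest term, and put $\pi_\ell=\mu_v(f>\ell)$. The quantity $Z_\ell$ is non-increasing in $\ell$, and a step changes each term by a factor at most $e^B$. The definitions also give three facts.

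- **(a)** At most one coordinate has $z_i<Z_\ell/2$.
- **(b)** If $f(x)<\ell$, then $\mu_v(x)\le n/Z_\ell$. If $Z_\ell>2n$, the mode has value at least $\ell$.
- **(c)** If all $z_j\ge Z$ and the mode $y$ has value at least $\ell$, then $Z_\ell\ge Z/2$. The condition on one coordinate $i$ may be omitted if $f(\sigma_iy)\ge\ell$ too.

Our Liapunov function is $\Phi=\sum_T T^{-\kappa}$, where the sum runs over the terms of level $\ell$.

### 4.2 Sign of the Drift

**Lemma 5.** *There are constants $H,Z_0,\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$,*

$$E_t\Delta\Phi\le-c\kappa Z_\ell^{-1-\kappa}$$

*whenever $Z_\ell\ge Z_0$ and $\pi_\ell\le1/(HZ_\ell)$.*

*Proof.* Write $Z=Z_\ell$ and $\partial_i=\partial/\partial\theta_i$. We claim that each term satisfies

$$E_t\Delta\log T\ge\frac cT-C\pi_\ell-\frac C{TZ},\qquad E_t(\Delta\log T)^2\le\frac CT.\tag{4}$$

A term is a sum of functions of one coordinate, with $|\partial_iT|\le z_i$ and $\sum_i|\partial_iT|\le T$. Hence $m_i(\partial_iT/T)^2\le1/T$, which gives the second inequality.

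For the first, expand $\log T$ to second order. The mixed derivatives are bounded by $z_iz_j/T^2$, so by (2) they contribute $O(T^{-2})$. Since $E_t(x_i-v_i)=0$, the first-order part equals

$$\alpha\sum_{x'}\mu_v(x')\big(\ell-f(x')\big)\sum_i\frac{\partial_iT}{T}\,(v_i-x_i').\tag{5}$$

The strings with $f(x')>\ell$ contribute at least $-C\pi_\ell$. We check below that $\partial_iT\,(v_i-x_i')\ge-2$ and $\partial_i^2\log T\ge0$. By (b), the strings with $f(x')<\ell$ then contribute at least $-C/(TZ)$. It remains to find one positive contribution of order $1/T$.

*Pair terms.* Let $T=z_i+z_j$. The product $\partial_iT\,(v_i-x'_i)$ is nonnegative if $x'_i$ differs from the mode. Otherwise its absolute value is at most $z_i\cdot2m_i=2$. Since $z_i\ge4$,

$$\partial_i^2\log T=\frac{z_iz_j+2z_i-2z_j}{T^2}\ge\frac{z_iz_j}{2T^2}.$$

By (2), the two diagonal second-order terms together contribute at least $c/T$.

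*String terms.* Let $T=T_x$. Put $\phi_i=\phi(x_i,v_i)$ and $\psi_i=(1-\phi_i)/\phi_i=e^{-(2x_i-1)\theta_i}$, so that $T=n+\sum_i\psi_i$. Then

$$\partial_iT\,(v_i-x_i')=\begin{cases}\psi_i(1-\phi_i)&\text{if }x'_i=x_i,\\-(1-\phi_i)&\text{otherwise,}\end{cases}\qquad \partial_i^2\log T=\frac{\psi_i(T-\psi_i)}{T^2}.$$

Let $j$ minimize $\phi_j$. We have $\phi_j\le n/T\le1/2$.

If $\phi_i\ge1/2$ for all $i\ne j$, the string $x'=x$ contributes to (5) at least

$$\frac cT\,\mu_v(x)\psi_j(1-\phi_j)=\frac cT(1-\phi_j)^2\prod_{i\ne j}\phi_i\ge\frac{c'}T .$$

Otherwise $\phi_i<1/2$ for some $i\ne j$. Then $T-\psi_i\ge T/2$ and $m_i\psi_i=(1-\phi_i)^2\ge1/4$. The second-order term in coordinate $i$ therefore contributes at least $c/T$. This proves (4).

Since $|\Delta\log T|\le B$, (4) implies, for small $\kappa$ and large $Z$,

$$E_t\Delta T^{-\kappa}\le\kappa T^{-\kappa}\big(-c/T+C\pi_\ell\big).$$

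Sum over the terms, keeping the negative part only for the smallest one. The result is at most $\kappa Z^{-\kappa}(-c/Z+C\pi_\ell)$. Take $H$ large. ∎

### 4.3 Climbing to the Next Level

When Lemma 5 does not apply, a better string is within reach.

**Lemma 6.** *Suppose that $Z=Z_\ell(0)$ is large and $\pi_\ell(0)>1/(HZ)$. Let $\ell'$ be the next value of $f$ above $\ell$. With probability at least $c$, the process reaches a state with $Z_{\ell'}\ge cZ$ within $CZ$ steps, and $Z_\ell\ge cZ$ in the meantime.*

*Proof.* Choose $x$ with $f(x)>\ell$ and $\mu_v(x)\ge c/Z$. Let $i$ be a coordinate of least depth, and let $e$ be the edge in direction $i$ through the mode. All other coordinates have $z_j\ge Z/2$.

*First step.* We reach a state in which all $z_k\ge cZ$ and the mode $y$ satisfies

$$f(y)>\ell,\qquad\text{or}\qquad f(y)=\ell<f(\sigma_jy)\ \text{ and }\ z_j\le CZ\ \text{ for some }j.\tag{6}$$

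If $z_i>\varepsilon_0Z/2$, this already holds, because $x$ then differs from the mode in at most one bit.

Otherwise, each end $x'$ of $e$ satisfies $\sum_k1/\phi(x'_k,v_k)\le2n+z_i<Z$, so both ends have value at least $\ell$. If one of them has value above $\ell$, apply Lemma 4 toward the better end, or toward the mode in case of a tie. If both have value $\ell$, then $x\notin e$. The bound on $\mu_v(x)$ forces $x=\sigma_jy$ with $y\in e$, $j\ne i$, $z_j\le CZ$ and $\phi(y_i,v_i)\ge c$. Apply Lemma 4 toward $y$.

In the first case of (6), fact (c) finishes the proof. Consider the second case.

*Second step.* Fix a large integer $N$, and then a small $\zeta>0$. Consider the following event on the next $\lfloor\zeta Z\rfloor$ samples: exactly $N$ of them equal $\sigma_jy$ and receive $R\ge a$, and all the others equal $y$.

Each of these $N$ samples reduces $|\theta_j|$ by an amount between $\alpha a/2$ and $B$. All other increments are at most $C_N/Z$, and for small $\zeta$ they add up to less than 1 in each coordinate. The event has probability at least

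$$\binom{\lfloor\zeta Z\rfloor}{N}\Big(\frac cZ\Big)^N\Big(1-\frac{C_N}Z\Big)^{\zeta Z},$$

which is bounded below. If $N$ is large enough, it leaves $z_j\le\varepsilon_0\min_{k\ne j}z_k$.

*Third step.* Apply Lemma 4 to coordinate $j$, toward $\sigma_jy$. By (c), we then have $Z_{\ell'}\ge cZ$.

During each step, $n-1$ coordinates satisfy $z_k\ge cZ$, and the remaining one moves along an edge whose ends have value at least $\ell$. By (c), $Z_\ell\ge cZ$ throughout. ∎

### 4.4 Stability and Growth

Let $\tau(L)$ be the first time at which all depths are at least $L$.

**Proposition 7.** *The following estimates hold uniformly in the initial state.*

1. *There is $\gamma>0$ such that $P(\inf_tZ_\ell(t)\le W)\le C\,(W/Z_\ell(0))^\gamma$ for all $\ell$ and all $W\ge1$.*
2. *For every $\eta>0$ and all $L\ge L_0(\eta)$, we have $P(\tau(L)>e^{(1+\eta)L})\le e^{-L}$.*

*Proof.* Fix $\kappa\le\kappa_0$. In this proof, constants may depend on $\kappa$. Suppose that $Z=Z_\ell(0)$ is large, and let $\rho$ be the first time at which $\Phi\ge2\Phi(0)$ or $\pi_\ell>1/(HZ_\ell)$.

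Since $Z_\ell^{-\kappa}\le\Phi\le CZ_\ell^{-\kappa}$, we have $Z_\ell\ge cZ$ as long as $\Phi<2\Phi(0)$. By Lemma 5, $\Phi$ stopped at $\rho$ is a positive supermartingale. The event $G$ that this stopped process never reaches $2\Phi(0)$ has probability at least $1/2$. On $G$, either $\rho=\infty$, or Lemma 6 applies at time $\rho$. The second alternative is impossible for $\ell=f^*$.

For part 1, take $\kappa=\kappa_0$. Downward induction on $\ell$, using $Z_\ell\ge Z_{\ell'}$, gives $\delta>0$ such that

$$P\big(Z_\ell(t)\ge\delta Z\text{ for all }t\big)\ge\delta\qquad\text{if }Z\ge1/\delta.$$

Restart this estimate each time $Z_\ell$ has fallen below $\delta$ times its value at the previous restart. Each restart has conditional probability at most $1-\delta$, and loses a factor at most $e^B/\delta$. Part 1 follows.

For part 2, let $\rho'$ be the earlier of $\rho$ and the first time at which $Z_\ell\ge W$. Lemma 5 gives $E\rho'\le CW^{1+\kappa}$. With probability at least $1/4$, therefore, $G$ holds and $\rho'\le CW^{1+\kappa}$. At that time either $Z_\ell\ge W$, or Lemma 6 applies and takes at most $CW$ steps. The same induction shows that, if $Z_\ell(0)$ exceeds a suitable constant, then with probability at least $c$ all pair terms reach $W$ simultaneously within $CW^{1+\kappa}$ steps.

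The starting condition for $\ell=\min f$ can be reached from any state with probability at least $c$. Indeed, it suffices to sample the mode a bounded number of times with $R\ge a$, and each such step has probability at least $2^{-n}a$. Once all pair terms are at least $W$, either all $z_i\ge cW$, or Lemma 4 achieves this with probability at least $1/4$.

Take $W=Ce^L$. From any state, an attempt lasting $Ce^{(1+\kappa)L}$ steps makes all depths at least $L$ with probability at least $c$. Choose $\kappa\le\eta/2$ and make $ce^{\eta L/2}$ attempts. ∎

**Lemma 8.** *Suppose that the initial mode is $y$ and all depths are at least $L$, where $L$ is large. With probability at least $1-Ce^{-cL}$, the following statements hold for all $t$:*

- *the mode has value at least $f(y)$;*
- *if $y$ lies in a closed plateau $P_0$, then the mode lies in $P_0$ and $\mu_{v(t)}(P_0)\ge1-Ce^{-L/2}$.*

*Proof.* Take $\ell=f(y)$. By (c) and Proposition 7, $Z_\ell>e^{L/2}$ at all times with the stated probability. The first statement follows from (b).

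By (a), at most one bit of the mode changes in each step. Neighbors of $P_0$ outside $P_0$ have value below $\ell$, so the mode stays in $P_0$. These neighbors have probability at most $Ce^{-L/2}$ by (b). So do the strings at distance at least 2 from the mode, by (a). ∎

## 5 Motion on Plateaus

### 5.1 Introduction and Notations

Fix a small $\varepsilon>0$, and put

$$\eta=\varepsilon^2,\qquad L_r=(1+\varepsilon)^r,\qquad\tau_r=\tau(L_r).$$

Let $Y_r$ be the mode at time $\tau_r$. Constants in $O(\cdot)$ do not depend on $\varepsilon$ or $r$. The notation $o(1)$ refers to $r\to\infty$ with $\varepsilon$ fixed, uniformly over the past. For large $r$ it can be absorbed in $O(\varepsilon^2)$.

We call $r$ *regular* if $|\log\tau_r-L_r|\le\eta L_r$ and no depth has exceeded $(1+2\eta)L_r$ up to time $\tau_r$. By (3) and Proposition 7, used with $\eta/2$,

$$P(r\text{ is not regular})\le C_\varepsilon e^{-\eta L_r},\tag{7}$$

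where $C_\varepsilon$ may also depend on $\theta(0)$. The same two estimates, started at $\tau_r$, give

$$P(r+1\text{ is not regular}\mid\mathcal F_{\tau_r})=o(1)\quad\text{if $r$ is regular}.\tag{8}$$

Here we use $(1+2\eta)L_r\le(1-\eta)L_{r+1}$.

For large $t$, define $r(t)$ by $(1+\eta)L_{r(t)}\le\log t<(1+\eta)L_{r(t)+1}$.

### 5.2 Transition Probabilities

**Proposition 9.** *Let $r$ be large. Condition on $\mathcal F_{\tau_r}$, and suppose that $r$ is regular and $Y_r=y$.*

1. *If $y$ is not a local maximum, then $f(Y_{r+1})>f(y)$ with probability $1-O(\varepsilon)$.*
2. *Suppose that $y$ is a local maximum. Outside an event of probability $O(\varepsilon^2)$, exactly one of the following disjoint events occurs.*
   - *One event has probability $1-\varepsilon d(y)/2+O(\varepsilon^2)$. On it, $Y_{r+1}=y$.*
   - *For each neutral edge $\{y,y'\}$, one event has probability $\varepsilon/2+O(\varepsilon^2)$. On it, either $Y_{r+1}=y'$, or $y'$ is not a local maximum and $f(Y_{r+1})>f(y)$.*
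3. *If $y$ is a local maximum and $r(t)=r$, then $x(t)=y$ with probability $1-O(\varepsilon)$.*

*Proof.* Write $L=L_r$, $L'=L_{r+1}$ and $\bar L=(1+2\eta)L'$. We follow the process through at most two *rounds*.

*Definition of a round.* A round starts from a state with some mode $y$ and all depths in $[D,\bar L]$, where $(1-2\eta)L\le D\le L$. We count time from its start, and put

$$q_i=(2y_i-1)\theta_i,\qquad\Gamma_i=f(y)-f(\sigma_iy).$$

The round stops at the first time $\rho$ at which one of the following occurs, failure taking precedence.

- *Failure:* some depth exceeds $\bar L$, or two depths are at most $D-\eta L$.
- *Crossing of $i$:* $q_i\le-(D-2\eta L)$.
- *Completion:* time $\tau_{r+1}$ is reached.

At completion, all $q_i$ lie in $[L',\bar L]$. At a crossing of $i$, we have $q_i\ge-(D-2\eta L)-B$, and $D-\eta L<q_j\le\bar L$ for $j\ne i$. The mode is then $\sigma_iy$, and all depths lie in $[D-2\eta L,\bar L]$.

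Given $\mathcal F_{\tau_r}$, the probability that a round fails is $o(1)$. This follows from (8) and from Proposition 7 with $\ell=\min f$.

*Drift during a round.* Before $\rho$, for $i\ne j$,

$$m_im_j\le e^{-(D-\eta L)}(m_i+m_j),\qquad \mu_v(x_j\ne y_j)=m_j(1+e^{-q_j})\le2m_je^{D-2\eta L}.$$

Therefore $m_i\,\mu_v(x_j\ne y_j)\le2e^{-\eta L}(m_i+m_j)$, and (2) gives

$$E_t\Delta q_i=\alpha m_i\Gamma_i+e_i,\qquad|e_i|\le Ce^{-\eta L}\sum_jm_j.\tag{9}$$

Put $V_i=E\sum_{t<\rho}m_i$ and $V=\sum_iV_i$, first truncating $\rho$ at a finite time. Up to $\rho$ we have $|q_i|\le2L$. Summing the increments of $q_i$ when $\Gamma_i\ne0$, and those of $q_i^2$ when $\Gamma_i=0$, gives

$$V_i\le CL+Ce^{-\eta L}V\quad(\Gamma_i\ne0),\qquad V_i\le CL^2+CLe^{-\eta L}V\quad(\Gamma_i=0).$$

Hence $V\le CL^2$, and $V_i\le CL$ when $\Gamma_i\ne0$. The truncation can now be removed, and $E\sum_{t<\rho}|e_i|=o(1)$. We draw two consequences.

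**(A)** If $\Gamma_i\ne0$, the martingale part of $q_i$ has variance at most $CL$. By Doob's inequality, with probability $1-o(1)$, $q_i$ never moves more than $\eta L$ from its starting value in the direction opposite to the sign of $\Gamma_i$.

**(B)** If $\Gamma_i=0$, then $Eq_i(\rho)=q_i(0)+o(1)$, and the same holds at any earlier stopping time. The process $\bar L+B-q_i$ is nonnegative and starts at $O(\varepsilon L)$. So $q_i$ reaches $L/2$ or less during the round with probability $O(\varepsilon)$.

In particular, a crossing that decreases $f$ has probability $o(1)$, and a neutral crossing has probability $O(\varepsilon)$. After a crossing that increases $f$, Lemma 8 shows that the gain is permanent with probability $1-o(1)$.

*Part 1.* Start a round at $\tau_r$, with $D=L$. Some $\Gamma_j$ is negative, and $q_j(0)\le(1+2\eta)L$. By (A), completion has probability $o(1)$. The round therefore ends with an improving crossing with probability $1-O(\varepsilon)$.

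*Part 2.* Start the same round. Now all $\Gamma_j\ge0$, so the probabilities $p_j$ of the crossings sum to $O(\varepsilon)$. Let $\Gamma_i=0$. Then $q_i(0)=L+O(\eta L)$, and

$$q_i(\rho)=\begin{cases}L'+O(\eta L)&\text{at completion,}\\-L+O(\eta L)&\text{at a crossing of }i,\\L'+O(\varepsilon L)&\text{at another crossing,}\\O(L)&\text{at failure.}\end{cases}$$

By (B), $L=L'-(L+L')p_i+O(\varepsilon^2L)$. Thus $p_i=\varepsilon/2+O(\varepsilon^2)$.

After a neutral crossing to $y'$, start a second round with $D=(1-2\eta)L$. Its neutral or decreasing crossings have conditional probability $O(\varepsilon)$, and hence total probability $O(\varepsilon^2)$. Apart from these and from failure, it either completes at $y'$ or ends with an improving crossing. The latter requires that $y'$ not be a local maximum.

*Part 3.* By (A) and (B), with probability $1-O(\varepsilon)$ the first round completes and all $q_i$ stay above $L/2$. Apply this again at $r+1$, and use (8). With probability $1-O(\varepsilon)$, all $q_i$ exceed $L/2$ throughout $[\tau_r,\tau_{r+2}]$, and $r+2$ is regular. This interval then contains $t$. When all $q_i(t)>L/2$, the sample $x(t)$ differs from $y$ with probability at most $ne^{-L/2}$. ∎

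## 6 Proofs of the Theorems

We first record how to reach a given string $y$. Suppose that every sample equals $y$ and receives $R\ge a$. Then each $q_i=(2y_i-1)\theta_i$ increases and becomes positive. From then on, $e^{q_i}$ grows by an amount between $c$ and $C$ at each step, so $q_i(t)=\log t+O(1)$. Any finite part of this scenario has positive probability. Hence

$$P(r\text{ is regular},\ Y_r=y)>0\quad\text{for every $y\in S$ and all large $r$}.\tag{10}$$

### 6.1 The Exponent

*Proof of Theorem 2, upper bound.* Fix a finite $\lambda'\in(0,\lambda)$. In this proof, constants may depend on $\lambda'$. On $Q$, define

$$h_0=(A-\lambda'I)^{-1}\mathbf 1=\int_0^\infty e^{-u(A-\lambda'I)}\mathbf 1\,du .$$

This vector is positive, because the off-diagonal entries of $A$ are nonpositive. It satisfies $Ah_0=\lambda'h_0+\mathbf 1$.

Number the values of $f$ in increasing order, and let $k(y)$ be the number of $f(y)$. For a small $\beta>0$, put

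$$h(y)=\begin{cases}0&\text{if }y\in K,\\ \beta^{2k(y)}h_0(y)&\text{if }y\in Q,\\ \beta^{2k(y)+1}&\text{otherwise.}\end{cases}$$

Let $r$ be large and regular, with $Y_r=y$. If $y\in Q$, Proposition 9 gives

$$E\big(h(Y_{r+1})\mid\mathcal F_{\tau_r}\big)\le(1-\lambda'\varepsilon)h(y)-\varepsilon\beta^{2k(y)}(1-C\beta)+O(\varepsilon^2).$$

If $y$ is not a local maximum, the same expectation is at most $C\beta h(y)+O(\varepsilon)$. Choose $\beta$ small, and then $\varepsilon$. In both cases the expectation is at most $(1-\lambda'\varepsilon)h(y)$. If $y\in K$, it is at most $Ce^{-cL_r}$ by Lemma 8.

Together with (7), this gives, for large $r$,

$$Eh(Y_{r+1})\le(1-\lambda'\varepsilon)Eh(Y_r)+C_\varepsilon e^{-c\eta L_r}.$$

The last term decays doubly exponentially in $r$, and $1-\lambda'\varepsilon\le(1+\varepsilon)^{-\lambda'}$. Since $h$ is positive outside $K$,

$$P(Y_r\notin K)\le C'L_r^{-\lambda'}\tag{11}$$

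for a constant $C'$ independent of $r$.

Take $r=r(t)$. If $r$ is regular, then $\tau_r\le t$. So (7), (11) and Lemma 8 give $P(x(t)\notin K)\le C''(\log t)^{-\lambda'}$. Let $\lambda'\to\lambda$.

*Lower bound.* We may assume that $Q$ is not empty. By the Perron–Frobenius theorem, $A$ has an eigenvector $h$ for $\lambda$ that is positive on one connected component of $Q$ and zero elsewhere. Extend it by zero to $S$, and put

$$a_r=E\big(h(Y_r)\,\mathbf 1_{\{r\text{ regular}\}}\big).$$

Proposition 9 and (8) give $a_{r+1}\ge(1-\lambda\varepsilon-C\varepsilon^2)a_r$ for large $r$. By (10), $a_r>0$ for large $r$. Hence $a_r\ge c'L_r^{-\lambda-C\varepsilon}$, with $c'>0$ independent of $r$.

By part 3 of Proposition 9,

$$P(x(t)\in Q)\ge c''(\log t)^{-\lambda-C\varepsilon}$$

for large $t$. Let $\varepsilon\to0$. ∎

### 6.2 The Scaling Limit

*Proof of Theorem 1.* The bounds in (11) and in Lemma 8, applied at the times $\tau_r$, are summable over $r$. By the Borel–Cantelli lemma, the following holds almost surely for all large $r$. The string $Y_r$ lies in a closed plateau, the mode never leaves that plateau after $\tau_r$, and its probability stays above $1-Ce^{-L_r/2}$. This defines $\Pi$ and proves that $\mu_{v(t)}(\Pi)\to1$. By (10) and Lemma 8, each closed plateau has positive probability.

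Let $A_K$ be half the graph Laplacian of $K$. Fix $u_1<\dots<u_p$ and $u_0<u_1$, and put

$$t_j=\lfloor\exp e^{s+u_j}\rfloor,\qquad r_j=r(t_j).$$

For large $s$, we have $(r_j-r_{j-1})\log(1+\varepsilon)=u_j-u_{j-1}+O(\varepsilon)$. With probability tending to 1 as $s\to\infty$, all indices from $r_0$ to $r_p$ are regular and $Y_{r_0}\in\Pi$.

If $r$ is regular and $Y_r\in K$, Proposition 9 shows that the conditional law of $Y_{r+1}$ is within $O(\varepsilon^2)$, in total variation, of the corresponding row of $I-\varepsilon A_K$. There are $O(1/\varepsilon)$ steps from $r_0$ to $r_p$. The sequence $(Y_r)$ can therefore be coupled with the Markov chain of kernel $I-\varepsilon A_K$, started at $Y_{r_0}$, with error probability $O(\varepsilon)+o(1)$. The constants here depend on the $u_j$.

By part 3 of Proposition 9, $x(t_j)=Y_{r_j}$ for all $j$, with an error probability of the same order. As $\varepsilon\to0$, the matrix $(I-\varepsilon A_K)^{r_j-r_{j-1}}$ tends to $e^{-(u_j-u_{j-1})A_K}$.

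Let $s\to\infty$, then $\varepsilon\to0$, and finally $u_0\to-\infty$. A plateau is connected, so the last limit makes the law at $u_1$ uniform on it, whatever the starting string. This gives the joint limit of $\Pi,x(t_1),\dots,x(t_p)$ stated in the theorem. ∎

## 7 Conclusion

Under (R1)–(R3), constant-rate REINFORCE has the same possible final plateaus as a hill climber that accepts neutral moves. It explores them by the same random walk, with $t$ replaced by $\log\log t$. This gives a geometric criterion for global convergence, and the spectrum of the landscape determines the exponent of the error.

The results are asymptotic in $t$ for a fixed learning rate, and the time at which this regime begins has not been estimated. When $Q$ is empty, we only prove decay faster than every power of $\log t$. Decreasing learning rates, selection algorithms, and exact rewards combined with the baseline $J(v)$ fall outside our assumptions.
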